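\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PM}{\operatorname{PMeas}}
\newcommand{\WO}{\mathrm{WOCan}}
\newcommand{\WC}{\mathrm{WCCan}}
\newcommand{\cts}{\mathrm{cts}}
\newcommand{\Bor}{\mathrm{Bor}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ol}{\overline}
\newcommand{\mf}{\mathfrak}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Closure Theorems for Canonicalization:\\ Measurability and Continuity under Arbitrary Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonicalization makes a model invariant by evaluating it on preferred representatives of its input. For non-compact groups, Shumaylov et al.\ proved that weighted canonicalizations supported on orbit closures are exactly the limits of those supported on orbits. Their theorem treats each orbit separately, so it does not control how a canonicalization depends on the input. In this work we determine when such control is possible, for every smooth action of a Lie group. The theorem holds with Borel, finitely supported and uniformly convergent approximants exactly when all orbits are locally closed. Continuous canonicalizations on orbit closures exist exactly when the action satisfies a geometric condition that we call confluence, and we identify all their pointwise limits. When orbits are locally closed, the finitely supported ones are uniformly dense among them. In particular, a continuity preserving finite weighted frame exists if and only if the orbit space is Hausdorff. Finally, for groups with finitely many components, we show that a completely reducible representation either has a smoothness preserving canonicalization, or has continuous ones but none with H\"older exponent above $1/2$.
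\end{abstract}

\section{Introduction}

Many learning problems have non-compact symmetry groups, such as scalings, boosts and the point symmetries of differential equations. These groups have no invariant probability measure over which a model could be averaged. One can instead average over a distribution of representatives that depends on the orbit of the input. The resulting model has a well-defined risk if this dependence is measurable, and it is stable under small perturbations if this dependence is continuous. This raises the question: \emph{which actions allow such regularity, and which canonicalizations can be approximated by regular ones?}

\subsection{Frames and Canonicalization}

Frame averaging \cite{puny} and canonicalization \cite{kaba} are equivalent for finite groups \cite{ma}. Dym, Lawrence and Siegel \cite{dym} found topological obstructions to their continuity for compact groups. They introduced weighted frames, and constructed finite ones that preserve continuity for permutations and rotations of point clouds. Frames are also available for several non-compact groups \cite{lin}, but without a guarantee of continuity. In statistics, measurable representatives are usually obtained by assuming that the action is proper \cite{chiu}.

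The closest work is that of Shumaylov et al.\ \cite{lielac}, who allow an arbitrary Lie group. They define weighted orbit canonicalizations $\WO$ and weighted closed canonicalizations $\WC$, and prove that the sequential closure of the first is the second \cite[Theorem G.4]{lielac}. The convergence is pointwise, and the approximants are not required to be measurable. They also define continuous canonicalizations, but do not determine which actions have one.

\subsection{Orbit Spaces and Selections}

Three classical theories cover parts of our question. Glimm \cite{glimm} and Effros \cite{effros} showed that orbits have Borel representatives precisely when they are locally closed. Our Borel statement is an adaptation of their dichotomy to measures.

Open surjections carry continuous families of measures on their fibres. This follows from open mapping theorems for measures \cite{ditor,bk} together with Michael's selection theorem \cite{michael56}, and we use selections in the same way. It settles existence for Hausdorff orbit spaces, but it gives no finite supports. Also, the orbit space is never Hausdorff when some orbit is not closed.

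For real reductive representations, Kempf--Ness theory \cite{kn,luna,rs,bl} supplies a Hausdorff space of closed orbits. The existence of a continuous weighted closed canonicalization is implicit there. We borrow from B\"ohm and Lafuente \cite{bl} the idea of reducing separation questions to an abelian subgroup.

\subsection{Overview of Contributions}

Our main result, Theorem~\ref{thm:closure}, contains the closure theorem of \cite{lielac} and extends it to Borel and to continuous canonicalizations. It rests on Theorem~\ref{thm:exist}, which characterizes the actions that have a continuous weighted closed canonicalization, with no assumption of compactness, properness or linearity. The finite supports in the continuous case come from an induction on the dimension of the orbits.

In Section~\ref{sec:linear} we specialize to representations of groups with finitely many components. We classify the groups for which continuity is always attainable, and prove a sharp gap between smoothness and H\"older exponent $1/2$. Section~\ref{sec:examples} gives examples. Proofs are in the appendices.

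\section{Preliminaries}

\paragraph{Lie group actions}
Throughout, a second countable Lie group $G$, with Lie algebra $\mf g$, acts smoothly on a second countable manifold $X$. We fix a metric $d$ on $X$ that induces its topology and has compact closed balls. On a vector space we use a Euclidean metric. The tangent space to the orbit through $p$ is $\mf g\cdot p$, and closed orbits are embedded submanifolds.

A \emph{minimal set} is a non-empty closed invariant set with no proper subset of the same kind. An orbit is \emph{locally closed} if it is open in its closure. If all orbits are locally closed, then every minimal set is a single orbit, since each of its orbits is open and dense in it.

\paragraph{Measures}
We give the set $\PM(X)$ of Borel probability measures the metric
\[
\|\mu-\nu\|=\sup\Big\{\Big|\int\phi\,d(\mu-\nu)\Big| : |\phi|\le1,\ \operatorname{Lip}\phi\le1\Big\}.
\]
It is complete and separable, and it induces weak convergence \cite[Chapter 11]{dudley}. Thus $\PM(X)$ is a closed convex subset of a Banach space, the dual of the bounded Lipschitz functions. Its compact subsets are uniformly tight. For closed $F\subseteq X$, the set $\PM(F)$ is closed and convex. Finitely supported measures with rational weights, and with atoms in a given dense subset of $F$, are dense in $\PM(F)$.

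\paragraph{Selection theorems}
A set-valued map $\Phi$ on a metrizable space $Y$ is \emph{lower semicontinuous} (lsc) if $\{y:\Phi(y)\cap U\ne\varnothing\}$ is open for every open $U$. It is \emph{upper semicontinuous} (usc) if $\{y:\Phi(y)\subseteq U\}$ is open for every open $U$. If $\Phi$ is lsc with non-empty closed values in $X$, then $y\mapsto\PM(\Phi(y))$ is lsc: approximate a measure by a finitely supported one and move its atoms. We use three published results.
\begin{itemize}
\item[(S1)] If $\Phi$ is lsc with non-empty closed convex values in a Banach space, then every continuous selection over a closed, possibly empty, subset of $Y$ extends to one over $Y$ \cite{michael56}.
\item[(S2)] If $\Phi$ is lsc with non-empty closed values in a complete metric space, then there is a usc map $\Psi$ with non-empty compact values $\Psi(y)\subseteq\Phi(y)$ \cite{michael59}. Such a map has closed graph and sends compact sets to compact sets.
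\item[(S3)] If a Borel subset of a product of two Polish spaces has $\sigma$-compact vertical sections, then its projection to the first factor is Borel, and it contains the graph of a Borel function on that projection \cite[Theorem 18.18]{kechris}.
\end{itemize}

\section{General framework for regular canonicalizations and frames}

\subsection{Frames and Canonicalizations}

We start from the definitions of \cite{lielac}, dropping $G$ and $X$ from the notation.

\begin{definition}
A \emph{weighted canonicalization} is a map $\kappa:X\to\PM(X)$ with $\kappa_{gx}=\kappa_x$ for all $g,x$. It belongs to $\WO$ if $\operatorname{supp}\kappa_x\subseteq Gx$ for all $x$, and to $\WC$ if $\operatorname{supp}\kappa_x\subseteq\ol{Gx}$ for all $x$. It is \emph{finite} if every $\kappa_x$ has finite support.
\end{definition}

For bounded continuous $\phi$, put $\kappa(\phi)(x)=\int\phi\,d\kappa_x$. We call $\kappa$ \emph{Borel} or \emph{continuous} if all the functions $\kappa(\phi)$ are so. This is equivalent to the same property of the map $x\mapsto\kappa_x$, and we mark these classes with the superscripts $\Bor$ and $\cts$. We call $\kappa$ \emph{Baire one} if each $\kappa(\phi)$ is a pointwise limit of continuous functions, which need not be invariant.

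Limits are always limits of sequences. The convergence used in \cite{lielac} is \emph{pointwise}: $\|\kappa^n_x-\kappa_x\|\to0$ for each $x$. Convergence is \emph{uniform} if $\sup_{x\in X}\|\kappa^n_x-\kappa_x\|\to0$.

Let $j_x(g)=g^{-1}x$. A \emph{weighted frame} is a map $\mu:X\to\PM(G)$ for which $\alpha(\mu)_x=(j_x)_*\mu_x$ is invariant. This is weak equivariance, once the quotient of $G$ by a stabilizer is identified with the orbit. The frame is \emph{finite} if every $\mu_x$ has finite support, and it \emph{preserves continuity} if $\alpha(\mu)$ is continuous. The next statement removes the compact support condition from the lifting in \cite[Theorem G.3]{lielac} and keeps track of measurability.

\begin{prop}[Appendix~\ref{app:borel}]\label{prop:lift}
Every $\kappa\in\WO$ equals $\alpha(\mu)$ for a weighted frame $\mu$, which is Borel if $\kappa$ is Borel and finite if $\kappa$ is finite.
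\end{prop}

\subsection{Continuity preserving canonicalizations}

Let $\ol R$ be the closure in $X\times X$ of the orbit relation $R=\{(x,gx)\}$. Thus $(x,x')\in\ol R$ means that $x_n\to x$ and $g_nx_n\to x'$ for some sequences $x_n$ and $g_n$. A continuous canonicalization assigns one and the same measure to such $x$ and $x'$. This suggests the following condition.

\begin{definition}
The action is \emph{confluent} if for each compact $K\subseteq X$ there is a compact $C\subseteq X$ such that
\[
\ol{Gx}\cap\ol{Gx'}\cap C\ne\varnothing\qquad\text{whenever } x\in K\text{ and }(x,x')\in\ol R .
\]
\end{definition}

This condition turns out to be sufficient, and it also has a description by energies. A continuous energy $E:X\to[0,\infty)$ is \emph{coercive} if its sublevel sets are compact. Write $\mathcal M_E(x)$ for the set of minimizers of $E$ on $\ol{Gx}$.

\begin{theorem}[Appendix~\ref{app:exist}]\label{thm:exist}
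The following are equivalent.
\begin{itemize}
\item[(a)] $\WC^{\cts}$ is non-empty.
\item[(b)] The action is confluent.
\item[(c)] For some continuous coercive energy $E$, the map $x\mapsto\mathcal M_E(x)$ has closed graph.
\item[(d)] Every orbit closure contains a minimal set, and any two disjoint closed invariant sets have disjoint invariant open neighbourhoods.
\end{itemize}
\end{theorem}

\subsection{The closure theorem}

We can now state the main result.

\begin{theorem}[Appendices~\ref{app:borel} and~\ref{app:closure}]\label{thm:closure}
Let a Lie group $G$ act smoothly on $X$.
\begin{itemize}
\item[(i)] Every member of $\WC$ is a uniform limit of finite members of $\WO$.
\item[(ii)] If all orbits are locally closed, then $\WC^{\Bor}$ is exactly the set of uniform limits of finite members of $\WO^{\Bor}$. Otherwise $\WO^{\Bor}$ is empty, although $\WC^{\Bor}$ is not.
\item[(iii)] If the action is confluent, then the pointwise limits of members of $\WC^{\cts}$ are exactly the Baire one $\kappa\in\WC$ that satisfy
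\begin{equation}\label{eq:consistent}
\kappa_z=\kappa_x\qquad\text{for all }x\in X,\ z\in\ol{Gx}.
\end{equation}
Otherwise $\WC^{\cts}$ is empty.
\item[(iv)] If every minimal set is an orbit, then $\WC^{\cts}$ is exactly the set of uniform limits of its finite members. In this case the approximants in (iii) can be taken finite.
\end{itemize}
\end{theorem}

Since each $\PM(\ol{Gx})$ is closed, part (i) implies \cite[Theorem G.4]{lielac}. Part (ii) shows that the approximants in that theorem cannot be Borel if even one orbit fails to be locally closed. For frames we obtain the following complete answer.

\begin{corollary}[Appendix~\ref{app:closure}]\label{cor:frames}
A Borel weighted frame exists if and only if all orbits are locally closed. A continuity preserving weighted frame exists if and only if $X/G$ is Hausdorff. In both cases the frame can be taken finite.

If $X/G$ is Hausdorff, the pointwise limits of the canonicalizations $\alpha(\mu)$, with $\mu$ finite and continuity preserving, are exactly the Baire one members of $\WC$. Their uniform limits are exactly the continuous members.
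\end{corollary}

\section{Linear actions}\label{sec:linear}

In this section $X=V$ is a finite-dimensional real representation. The compact set in the definition of confluence is then automatic.

\begin{prop}[Appendix~\ref{app:linear}]\label{prop:linear}
A representation is confluent if and only if $\ol{Gx}\cap\ol{Gx'}\ne\varnothing$ for all $(x,x')\in\ol R$.
\end{prop}

Recall that $V$ is \emph{completely reducible} if every invariant subspace has an invariant complement. We do not require the image of $G$ to be closed, algebraic or stable under transposition.

\begin{theorem}[Appendix~\ref{app:linear}]\label{thm:groups}
Let $G$ have finitely many components. Every completely reducible representation of $G$ is confluent. Moreover, all representations of $G$ are confluent if and only if all of them are completely reducible.
\end{theorem}

Physics-informed losses differentiate the model, so one may want more than continuity. Whether this is possible depends only on the \emph{null cone} $N=\{x\in V:0\in\ol{Gx}\}$.

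\begin{theorem}[Appendix~\ref{app:gap}]\label{thm:gap}
Let $G$ have finitely many components and let $V$ be completely reducible.
\begin{itemize}
\item[(i)] If $N$ is a linear subspace, some Lipschitz $\kappa\in\WC$ sends bounded $C^r$ functions to $C^r$ functions for every $r\le\infty$.
\item[(ii)] Otherwise there are $a,b\in N$ and $c,t_0>0$ such that every $\kappa\in\WC^{\cts}$ satisfies
\[
\|\kappa_{a+tb}-\kappa_a\|\ge c\sqrt t\qquad(0<t<t_0).
\]
Furthermore, for $\phi(x)=|x|^2/(1+|x|^2)$, no $\kappa\in\WC$ makes $\kappa(\phi)$ differentiable on $V$.
\end{itemize}
\end{theorem}

\section{Examples}\label{sec:examples}

\paragraph{Irrational flows}
Let $\R$ act on a two-dimensional torus by a linear flow with dense orbits. Every constant map $\kappa$ lies in $\WC^{\cts}$. No orbit is locally closed, so there is no Borel weighted frame.

\paragraph{Galilean boosts}
Let $v\in\R$ act on the plane by $(t,x)\mapsto(t,x+vt)$. All orbits are closed, so finite Borel frames exist. The boost $v=n$ sends $(1/n,0)$ to $(1/n,1)$. Hence the fixed points $(0,0)$ and $(0,1)$ form a pair in $\ol R$, and the action is not confluent. No choice of energy or weights gives a continuous canonicalization.

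\paragraph{Lorentz transformations}
The Lorentz group acts completely reducibly on $(\R^{1,k})^n$, for $k,n\ge1$. The action is algebraic, so its orbits are locally closed. It therefore has a finite continuous weighted closed canonicalization. Two lightlike vectors in the first factor can have a timelike sum, so $N$ is not a subspace and Theorem~\ref{thm:gap}(ii) applies.

The exponent $1/2$ in that theorem is sharp. For the boosts $(x_1,x_2)\mapsto(e^sx_1,e^{-s}x_2)$, the Dirac mass at $\sqrt{|x_1x_2|}\,(\operatorname{sgn}x_1,\operatorname{sgn}x_2)$ defines a locally $\frac12$-H\"older member of $\WC$.

\paragraph{Failure of norm minimization}
Let $s\in\R$ act on $\R^2\times\mathbb C$ by $(e^sx_1,e^{-s}x_2,e^{is}z)$. Each point $(\varepsilon,\varepsilon,\pm1)$, $\varepsilon>0$, is the unique minimizer of the norm on its closed orbit. As $\varepsilon\to0$ these tend to two different points of one orbit. So no canonicalization supported on norm minimizers is continuous, and the Kempf--Ness construction fails. Theorems~\ref{thm:groups} and~\ref{thm:exist} nevertheless provide a continuous one.

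\paragraph{Discontinuous limits}
Let $\{\pm1\}$ act on $\R$, and put $w_n(x)=\min(1,|x|^n)$. The continuous canonicalizations $w_n(x)\delta_{|x|}+(1-w_n(x))\delta_{-|x|}$ converge pointwise to one that jumps at $x=1$. Thus \cite[Theorem G.5]{lielac}, which says that continuity passes to limits, needs a stronger mode of convergence, such as locally uniform convergence. Theorem~\ref{thm:closure}(iii) describes the pointwise limits.

\section{Conclusion}

We have extended the closure theorem for weighted canonicalizations to the Borel and continuous settings. Locally closed orbits govern measurable frames, a Hausdorff orbit space governs continuity preserving frames, and confluence governs continuous canonicalization on orbit closures.

\paragraph{Future work}
We do not know whether the hypothesis on minimal sets in Theorem~\ref{thm:closure}(iv) can be dropped. It would also be useful to compute the best H\"older exponent of each representation in Theorem~\ref{thm:gap}(ii).

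\paragraph{Limitations}
The proofs use selection theorems. They give neither an efficient algorithm nor a bound on the number of atoms, which may vary with the input. We treat global actions on finite-dimensional manifolds, and continuity is established for invariant outputs.

\appendix

\section{The space of minimal sets}

Throughout this appendix the action is confluent.

\begin{lemma}\label{lem:min}
Each $\ol{Gx}$ contains exactly one minimal set $M(x)$. If $(x,x')\in\ol R$, then $M(x)=M(x')$.
\end{lemma}

\begin{proof}
Any two points of $\ol{Gx}$ form a pair in $\ol R$. Let $C$ be given by confluence for $K=\{x\}$. Then $\ol{Gz}$ meets $C$ for every $z\in\ol{Gx}$, so every non-empty closed invariant subset of $\ol{Gx}$ meets $C$. A chain of such subsets has non-empty intersection by compactness, and Zorn's lemma gives a minimal set. Two minimal subsets of $\ol{Gx}$ meet by confluence, so they coincide.

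If $(x,x')\in\ol R$, choose $z\in\ol{Gx}\cap\ol{Gx'}$. Uniqueness gives $M(x)=M(z)=M(x')$.
\end{proof}

Let $Y$ be the set of minimal sets, with the quotient topology of $\pi:x\mapsto M(x)$. For $y\in Y$, write $M_y$ for the corresponding subset of $X$. A \emph{section} over $A\subseteq Y$ is a map $\lambda$ on $A$ with $\lambda_y\in\PM(M_y)$. It is \emph{finite} if all its values have finite support.

\begin{lemma}\label{lem:quotient}
The space $Y$ is locally compact, second countable and metrizable, and $y\mapsto M_y$ is lsc. The map $\lambda\mapsto\lambda\circ\pi$ is a bijection from sections over $Y$ to the members of $\WC$ satisfying \eqref{eq:consistent}. Under it, continuous sections correspond to $\WC^{\cts}$.
\end{lemma}

\begin{proof}
For open $U\subseteq X$, put $U^*=\{y:M_y\cap U\ne\varnothing\}$. Suppose that $\pi^{-1}(U^*)$ is not open. Then there are $x_n\to x$ such that $M(x)$ meets $U$ and no $M(x_n)$ does. Confluence for the compact set $\{x,x_1,x_2,\dots\}$ gives a compact set that meets every $M(x_n)$. Along a subsequence we obtain $z_n\in M(x_n)$ with $z_n\to z$. Since $(x_n,z_n)\in\ol R$, we have $(x,z)\in\ol R$, and so $M(x)=M(z)\subseteq\ol{Gz}$. Hence $gz\in U$ for some $g$. Then $gz_n\in U\cap M(x_n)$ for large $n$, a contradiction. So $U^*$ is open, which is lower semicontinuity.

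Let $W\subseteq Y$ be open, $y\in W$ and $z\in M_y$. Every sufficiently small open neighbourhood $U$ of $z$ has compact closure and satisfies
\[
y\in U^*\subseteq\pi(\ol U)\subseteq W.
\]
Thus $Y$ is locally compact, and a countable base of $X$ gives one of $Y$.

Suppose that $y,y'$ have no disjoint neighbourhoods, and take $z\in M_y$, $z'\in M_{y'}$. For each $n$, some minimal set meets both $B(z,1/n)$ and $B(z',1/n)$. Therefore $(z,z')\in\ol R$, and $y=y'$. So $Y$ is Hausdorff, and it is metrizable by Urysohn's theorem.

The map $\pi$ is constant on orbit closures, so $\lambda\circ\pi$ lies in $\WC$ and satisfies \eqref{eq:consistent}. Conversely, let $\kappa\in\WC$ satisfy \eqref{eq:consistent}. For every $z\in M(x)$ we have $\kappa_x=\kappa_z\in\PM(\ol{Gz})=\PM(M(x))$, so $\kappa$ comes from a section. Finally, a continuous invariant map always satisfies \eqref{eq:consistent}, and continuity descends through the quotient map $\pi$.
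\end{proof}

The next lemma is the source of finite supports. The idea is to select measures on the intersections of the orbits with a small transversal.

\begin{lemma}\label{lem:patch}
Let $A\subseteq Y$. Let $f:A\to\PM(X)$ and $\varepsilon:A\to(0,\infty)$ be continuous, with $\dist(f_y,\PM(M_y))<\varepsilon(y)$ for all $y\in A$. Then there is a continuous section $\lambda$ over $A$ with $\|\lambda_y-f_y\|<\varepsilon(y)$ for all $y\in A$. If the sets $M_y$, $y\in A$, are orbits of one common dimension $k$, then $\lambda$ can be taken finite.
\end{lemma}

\begin{proof}
Fix $y_0\in A$, $z\in M_{y_0}$ and $r>0$. We first construct a continuous section over a neighbourhood of $y_0$ in $A$, with values supported in the closed ball $\ol B(z,r)$. It will be finite under the additional hypothesis.

In the general case put $T=X$. Under the additional hypothesis, let $T$ be an embedded submanifold through $z$ of codimension $k$, transverse at $z$ to $M_{y_0}$. Shrink it so that
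\[
T_pT+\mf g\cdot p=T_pX\qquad\text{for all }p\in T.
\]
In both cases the action map $G\times T\to X$ is a submersion, hence open. Decrease $r$ so that $T\cap\ol B(z,r)$ is compact, and put
\[
T'=T\cap B(z,r),\qquad\Phi(y)=\ol{M_y\cap T'}.
\]
For open $O\subseteq X$, the set $\Phi(y)$ meets $O$ if and only if $M_y$ meets $T'\cap O$. By invariance, this happens if and only if $M_y$ meets the open set $G(T'\cap O)$. By Lemma~\ref{lem:quotient}, $W=\{y\in A:\Phi(y)\ne\varnothing\}$ is therefore an open neighbourhood of $y_0$ in $A$, and $\Phi$ is lsc on $W$. Now (S1) gives a continuous selection of $\PM(\Phi(y))$ over $W$.

Under the additional hypothesis, each $M_y$ with $y\in A$ is a closed embedded submanifold, transverse to $T$ and of complementary dimension. So $M_y\cap T\cap\ol B(z,r)$ is discrete and compact, and $\Phi(y)$ is finite. This completes the local construction.

Next choose a probability measure $\nu=\sum_{i=1}^na_i\delta_{z_i}$ on $M_{y_0}$ and $r>0$ with $\|\nu-f_{y_0}\|+r<\varepsilon(y_0)$. Let $\lambda^i$ be the local section constructed for $z_i$ and $r$. Then $\sum_ia_i\lambda^i_y$ is within $r$ of $\nu$. Its distance from $f_y$ is therefore less than $\varepsilon(y)$ for $y$ near $y_0$.

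Finally, combine these local sections by a locally finite partition of unity on $A$. Finite convex combinations preserve the support condition, the error bound and finiteness.
\end{proof}

\section{Proofs}

\subsection{Existence of continuous canonicalizations}\label{app:exist}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
(a)$\Rightarrow$(b). Let $\kappa\in\WC^{\cts}$ and let $K$ be compact. The compact family $\{\kappa_x:x\in K\}$ is tight, so some compact $C$ has $\kappa_x(C)>0$ for all $x\in K$. If $(x,x')\in\ol R$, then $\kappa_x=\kappa_{x'}$. This measure gives full mass to $\ol{Gx}\cap\ol{Gx'}$, which therefore meets $C$ when $x\in K$.

(b)$\Rightarrow$(a). Apply (S1) to $y\mapsto\PM(M_y)$ and use Lemma~\ref{lem:quotient}.

(b)$\Rightarrow$(c). By (S2) there is a usc map $\Psi$ with non-empty compact values $\Psi(y)\subseteq M_y$. The set
\[
Z=\bigcup_y\Psi(y)=\{z:z\in\Psi(\pi z)\}
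\]
is closed. Choose a continuous proper function $h:Y\to[0,\infty)$, and define
\[
d'(x,x')=d(x,x')+|h(\pi x)-h(\pi x')|,\qquad E(x)=h(\pi x)+\dist_{d'}(x,Z).
\]
The metric $d'$ induces the topology of $X$, so $E$ is continuous. If $E(x)\le c$, some $z\in Z$ has $d(x,z)\le c+1$ and $h(\pi z)\le2c+1$. All such $z$ lie in the compact set $\Psi(\{h\le2c+1\})$, so $E$ is coercive. Since $\pi$ is constant on $\ol{Gx}$, we have $\mathcal M_E(x)=Z\cap\ol{Gx}=\Psi(\pi x)$. This map has closed graph.

(c)$\Rightarrow$(b). Given a non-empty compact $K$, put $C=\{E\le\max_KE\}$. Suppose that $x_n\to x\in K$ and $g_nx_n\to x'$. Pick $z_n\in\mathcal M_E(x_n)=\mathcal M_E(g_nx_n)$. Since $E(z_n)\le E(x_n)$, a subsequence converges to some $z\in C$. As the graph is closed, $z\in\mathcal M_E(x)\cap\mathcal M_E(x')\subseteq\ol{Gx}\cap\ol{Gx'}$.

(b)$\Rightarrow$(d). Minimal sets exist by Lemma~\ref{lem:min}. Given two disjoint closed invariant sets, take a continuous $\phi:X\to[0,1]$ equal to $0$ on one and to $1$ on the other. For $\kappa\in\WC^{\cts}$, the continuous invariant function $\kappa(\phi)$ has the same values there. The sets $\{\kappa(\phi)<1/2\}$ and $\{\kappa(\phi)>1/2\}$ are the required neighbourhoods.

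(d)$\Rightarrow$(b). If $\ol{Gx}$ and $\ol{Gx'}$ are disjoint, the product of their separating neighbourhoods misses $R$. So the two closures meet whenever $(x,x')\in\ol R$.

Now fix $x_0$, a minimal set $M\subseteq\ol{Gx_0}$, and a relatively compact open set $B$ that meets $M$. Minimality gives $M\subseteq GB$. Take disjoint invariant open sets $U\supseteq M$ and $U'\supseteq X\setminus GB$. The orbit of $x_0$ meets $U$, so $x_0\in U$. For $x\in U$ we have $\ol{Gx}\subseteq X\setminus U'\subseteq GB$. Hence every non-empty invariant subset of $\ol{Gx}$ meets $B$. Cover $K$ by finitely many such sets $U$, and let $C$ be the union of the corresponding sets $\ol B$.
\end{proof}

\subsection{Measurable canonicalizations}\label{app:borel}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Apply (S3) to the closed set $\{((x,z),g):g^{-1}x=z\}$. This gives a Borel map $\gamma:R\to G$ with $\gamma(x,z)^{-1}x=z$. Put $\mu_x=\gamma(x,\cdot)_*\kappa_x$. Then $(j_x)_*\mu_x=\kappa_x$, and $\mu_x$ has finite support if $\kappa_x$ does. If $\kappa$ is Borel, so is $\mu$, because $\gamma$ is jointly Borel.
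\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}(i) and (ii)]
List as $\nu_1,\nu_2,\dots$ the finitely supported probability measures with rational weights on a countable dense subset of $G$. Write $\nu_n\cdot z$ for the image of $\nu_n$ under $g\mapsto gz$. These measures depend continuously on $z$, and for fixed $z$ they are dense in $\PM(\ol{Gz})$.

Choose an invariant map $s:X\to X$ with $s(x)\in Gx$. Given $\kappa\in\WC$ and $\varepsilon>0$, let $n(x)$ be the least $n$ with $\|\nu_n\cdot s(x)-\kappa_x\|<\varepsilon$. Then $x\mapsto\nu_{n(x)}\cdot s(x)$ is a finite member of $\WO$, uniformly within $\varepsilon$ of $\kappa$. This proves (i). The approximant is Borel if $\kappa$ and $s$ are.

Suppose that all orbits are locally closed. For a countable base $(U_i)$ of $X$, define the Borel map
\[
\theta:X\to\{0,1\}^{\mathbb N},\qquad\theta(x)=(\mathbf 1_{GU_i}(x))_i.
\]
If $\theta(x)=\theta(x')$, the two orbits have the same closure. Both are open and dense in it, so they coincide. The fibres of $\theta$ are therefore the orbits, which are $\sigma$-compact. By (S3), $\theta$ has a Borel right inverse $u$ on $\theta(X)$, and we may take $s=u\circ\theta$. Limits of Borel maps are Borel and each $\PM(\ol{Gx})$ is closed, so the first assertion of (ii) follows.

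Conversely, let $\kappa$ be Borel and invariant, with $\kappa_x(Gx)=1$ for all $x$. Fix $x_0$ and put $F=\ol{Gx_0}$. Since $F$ has a dense orbit, the topological zero--one law \cite[Theorem 8.46]{kechris} says that every invariant Borel subset of $F$ is meagre or comeagre in $F$. Apply this to the preimages of a countable base of $\PM(X)$. It follows that $\kappa$ is constant on a comeagre subset of $F$.

Distinct orbits receive distinct measures, so a single orbit is comeagre in $F$. This orbit is $\sigma$-compact, so it has an interior point in $F$ by Baire's theorem. By homogeneity it is open in $F$. It thus meets $Gx_0$ and equals it. Hence $Gx_0$ is locally closed.

Finally, $x\mapsto\ol{Gx}$ is Borel for the Effros structure on closed sets, because $\ol{Gx}$ meets an open set $U$ exactly when $x\in GU$. There is a Borel map $\sigma$ that picks a point of each non-empty closed set \cite[Theorem 12.13]{kechris}. So $x\mapsto\delta_{\sigma(\ol{Gx})}$ always belongs to $\WC^{\Bor}$.
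\end{proof}

\subsection{Limits of continuous canonicalizations}\label{app:closure}

If the action is not confluent, then $\WC^{\cts}$ is empty by Theorem~\ref{thm:exist}, and there is nothing more to prove in (iii) or (iv). For those two parts we therefore assume confluence, fix a metric on $Y$, and use the identification in Lemma~\ref{lem:quotient}. For $\varepsilon>0$ define
\[
\Gamma_\varepsilon(\mu,\nu)=\mu+\frac{\varepsilon}{\max(\varepsilon,\|\nu-\mu\|)}\,(\nu-\mu).
\]
This is a convex combination of $\mu$ and $\nu$, and it is continuous in both. It lies within $\varepsilon$ of $\mu$, and it equals $\nu$ if $\|\nu-\mu\|\le\varepsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:closure}(iii)]
The support condition and \eqref{eq:consistent} pass to pointwise limits, which gives necessity. Conversely, let $\kappa\in\WC$ be Baire one and satisfy \eqref{eq:consistent}. We view it also as a section over $Y$.

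\emph{Step 1: descent to $Y$.} Take any continuous section $\sigma$. For bounded continuous $\phi$, write $\kappa(\phi)=\lim f_n$ with $f_n$ continuous on $X$. By truncation we may assume that $|f_n|\le\sup|\phi|$. Since $\kappa(\phi)$ is constant on $M_y$, dominated convergence gives
\[
\int\phi\,d\kappa_y=\lim_n\int f_n\,d\sigma_y .
\]
So $y\mapsto\int\phi\,d\kappa_y$ is a pointwise limit of continuous functions on $Y$, and its preimages of open sets are $F_\sigma$. Every open subset of $\PM(X)$ is a countable union of finite intersections of sets $\{\mu:\int\phi\,d\mu\in I\}$, with $I$ an open interval. Hence its preimage under $\kappa$ is $F_\sigma$ in $Y$.

\emph{Step 2: fixed accuracy.} Fix $k\ge1$. By Step 1 and separability, $Y$ is a countable union of closed sets $A_i$ such that $\kappa(A_i)$ lies in an open ball of radius $2^{-k-1}$. Apply Lemma~\ref{lem:patch} with $f$ equal to the centre of that ball. We obtain a continuous section over $A_i$ within $2^{-k}$ of $\kappa$. For each $n$, the sets
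\[
A_{i,n}=\{y\in A_i:\dist(y,A_j)\ge1/n\text{ for all }j<i\},\qquad i\le n,
\]
are closed and pairwise disjoint. By (S1), the chosen sections over these sets extend to one continuous section $\lambda^{k,n}$ over $Y$. If $i$ is least with $y\in A_i$, then $y\in A_{i,n}$ for all large $n$. Thus, for each $y$ and $k$,
\begin{equation}\label{eq:eventual}
\|\lambda^{k,n}_y-\kappa_y\|\le2^{-k}\qquad\text{for all large }n.
\end{equation}

\emph{Step 3: a single sequence.} Define continuous sections by
\[
\tau^{1,n}=\lambda^{1,n},\qquad\tau^{k+1,n}=\Gamma_{2^{1-k}}(\tau^{k,n},\lambda^{k+1,n}).
\]
Fix $y$. By \eqref{eq:eventual} and induction on $k$, we have $\tau^{k,n}_y=\lambda^{k,n}_y$ for each $k$ and all large $n$. Also $\|\tau^{n,n}_y-\tau^{k,n}_y\|\le\sum_{j\ge k}2^{1-j}=2^{2-k}$ for $n\ge k$. Therefore
\[
\limsup_n\|\tau^{n,n}_y-\kappa_y\|\le5\cdot2^{-k}\qquad\text{for every }k,
\]
and $\tau^{n,n}\to\kappa$ pointwise.
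\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}(iv)]
Uniform limits of continuous sections are continuous sections. For the converse, let $\kappa$ be a continuous section and let $\varepsilon>0$.

Put $Y_k=\{y:\dim M_y\le k\}$, so that $Y_{-1}=\varnothing$ and $Y_{\dim X}=Y$. The complement of $Y_k$ consists of those $y$ for which $M_y$ meets the open set $\{p:\dim\mf g\cdot p>k\}$. Hence $Y_k$ is closed. Starting from $\lambda^{-1}=\kappa$, we construct continuous sections $\lambda^k$ over $Y$ that are finite over $Y_k$ and uniformly within $\varepsilon$ of $\lambda^{k-1}$.

Suppose that $\lambda^{k-1}$ is given. Lemma~\ref{lem:patch} provides a finite continuous section $\tau$ over $A=Y_k\setminus Y_{k-1}$ with
\[
\|\tau_y-\lambda^{k-1}_y\|<\varepsilon\min\{1,\dist(y,Y_{k-1})\},
\]
where the distance to the empty set is $+\infty$. Set $\tau=\lambda^{k-1}$ on $Y_{k-1}$. The result is a finite section over $Y_k$. It is continuous at points of $A$, which is open in $Y_k$. It is continuous at points of $Y_{k-1}$ by the displayed bound.

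Extend $\tau$ to $Y$ by (S1), and put $\lambda^k=\Gamma_\varepsilon(\lambda^{k-1},\tau)$. Then $\lambda^k=\tau$ over $Y_k$, which completes the induction. The section $\lambda^{\dim X}$ is finite, continuous and uniformly within $(\dim X+1)\varepsilon$ of $\kappa$.

For the last assertion, replace the $n$th approximant in (iii) by a finite one at uniform distance at most $1/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frames}]
For any weighted frame $\mu$, the measure $\alpha(\mu)_x$ gives full mass to $Gx$. If $\mu$ is Borel, so is $\alpha(\mu)$. The converse argument in Appendix~\ref{app:borel} then shows that all orbits are locally closed. If they are, Theorem~\ref{thm:closure}(ii) and Proposition~\ref{prop:lift} give a finite Borel frame.

The quotient map $X\to X/G$ is open, so $X/G$ is Hausdorff exactly when $R=\ol R$. If $\alpha(\mu)$ is continuous and $(x,x')\in\ol R$, then one measure gives full mass to both $Gx$ and $Gx'$. Hence $R=\ol R$.

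Conversely, if $R=\ol R$, then the action is confluent with $C=K$. All orbits are closed, so they are the minimal sets, $\WC=\WO$, and \eqref{eq:consistent} is automatic. The remaining claims follow from Theorem~\ref{thm:exist}, Theorem~\ref{thm:closure}(iii) and (iv), and Proposition~\ref{prop:lift}.
\end{proof}

\subsection{Confluence of representations}\label{app:linear}

Write $m(x)=\inf_{g\in G}|gx|$. This function is invariant and homogeneous of degree one, and its zero set is $N$.

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Only sufficiency needs proof. We claim that there is a constant $c$ with $m(z)\le c|x|$ for all $(x,z)\in\ol R$. The set $\ol R$ is invariant under scaling and under $G\times G$. So if the claim fails, there are $(x_n,z_n)\in\ol R$ with $x_n\to0$, $m(z_n)=1$ and $|z_n|\le2$. Pass to a subsequence with $z_n\to z$. Then $(0,z)\in\ol R$, so $0\in\ol{Gz}$ by hypothesis. Thus $|gz|<1$ for some $g$, which contradicts $m(z_n)=1$ for large $n$.

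Given $(x,x')\in\ol R$, take $z\in\ol{Gx}\cap\ol{Gx'}$. Then $(x,z)\in\ol R$. The set $\ol{Gz}$ lies in both closures and contains a point of norm at most $c|x|$. This proves confluence.
\end{proof}

We need some standard structure theory. Let $G$ have finitely many components and act completely reducibly on $V$, and replace $G$ by its image in $\mathrm{GL}(V)$. By Clifford's theorem, the identity component $G_0$ also acts completely reducibly. Therefore
\begin{equation}\label{eq:reductive}
\mf g=\mf s\oplus\mf z,
\end{equation}
where $\mf s$ is semisimple, and $\mf z$ is central and diagonalizable over $\mathbb C$ \cite[Chapter I, \S6.5]{bourbaki}. The connected subgroup $S$ with Lie algebra $\mf s$ is linear. So $S=K_S\exp(\mf a)K_S$, with $K_S$ compact and with $\mf a$ abelian and diagonalizable \cite[Chapter VII]{knapp}. It follows that $G=L\exp(\mf t)L$ for a compact subset $L\subseteq G$, where $\mf t=\mf a\oplus\mf z$ is simultaneously diagonalizable over $\mathbb C$.

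\begin{proof}[Proof of Theorem~\ref{thm:groups}]
\emph{Completely reducible representations.} Let $(x,x')\in\ol R$. Pass to a subsequence along which both factors from $L$ converge, and move $x$ and $x'$ within their orbits. We may then assume that $x_n\to x$ and $x_n'=e^{\xi_n}x_n\to x'$, with $\xi_n\in\mf t$.

Use coordinates in an eigenbasis of $\mf t$ on $V\otimes\mathbb C$. Let $c_{n,i}$ be the eigenvalues of $e^{\xi_n/2}$, so that $x'_{n,i}=c_{n,i}^2x_{n,i}$. We compare $c_{n,i}x_i$ with $c_{n,i}^{-1}x'_i$.
\begin{itemize}
\item If $x_i\ne0$ and $x_i'\ne0$, then $c_{n,i}^2\to x_i'/x_i$. Along a subsequence $c_{n,i}$ converges, and the two expressions have the same limit.
\item If $x_i\ne0$ and $x_i'=0$, then $c_{n,i}\to0$, and both tend to $0$.
\item If $x_i=0$ and $x_i'\ne0$, then $c_{n,i}^{-1}\to0$, and both tend to $0$.
\item If $x_i=x_i'=0$, both vanish.
\end{itemize}
Hence $e^{\xi_n/2}x$ and $e^{-\xi_n/2}x'$ have a common limit along a subsequence. This limit lies in $\ol{Gx}\cap\ol{Gx'}$, and Proposition~\ref{prop:linear} gives confluence.

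\emph{The converse.} Suppose that some representation has an invariant subspace with no invariant complement. Then $G$ acts by conjugation on the affine space of projections onto that subspace, with no fixed point. Among all smooth affine actions of $G$ with no fixed point, choose one of least dimension, say $g\cdot h=\ell(g)h+c(g)$ on a vector space $H$.

The representation $\ell$ is irreducible. Indeed, let $H'$ be a proper non-zero invariant subspace. The affine action on $H/H'$ has a fixed point by minimality, and its preimage is a smaller affine space with no fixed point. Also $G_0$ has no fixed point, since the barycentre of the finite $G$-orbit of such a point would be fixed by $G$.

We claim that some $u\in G$ acts as a non-zero translation. Suppose not. The space of vectors fixed by $\ell(G_0)$ is $G$-invariant, so it is $0$ or $H$. In the second case $G_0$ acts by translations, hence trivially, which is impossible. So this space is $0$.

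The image of $\mf g$ in the affine Lie algebra contains no non-zero translation. It is thus isomorphic to its linear part, which decomposes as in \eqref{eq:reductive}. By Whitehead's first lemma, the points fixed by $\mf s$ form a non-empty affine subspace $A$, and $\mf z$ preserves $A$. On the direction space of $A$, the linear action of $\mf z$ is diagonalizable over $\mathbb C$ and has no zero weight. So some $\zeta\in\mf z$ is invertible there, and the affine vector field $\zeta$ has exactly one zero in $A$. By commutativity, $\mf z$ fixes this point. Then $G_0$ fixes it, a contradiction. This proves the claim.

Let $u$ translate by $b\ne0$. Consider the representation on $H\oplus\R\oplus\operatorname{End}(H)$ given by
\[
g(h,t,Q)=\big(\ell(g)h+t\,c(g),\ t,\ Q\,\ell(g)^{-1}\big).
\]
We have $u^n(0,1/n,I)=(b,1/n,I)$, so $(0,0,I)$ and $(b,0,I)$ form a pair in $\ol R$. On the closed invariant subspace $t=0$, the function $Qh$ is continuous and invariant. It takes the values $0$ and $b$ at these two points. Their orbit closures are therefore disjoint, and the representation is not confluent.
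\end{proof}

\subsection{The regularity gap}\label{app:gap}

We use two facts about a connected semisimple group $S\subseteq\mathrm{GL}(V)$, which is the identity component of a real algebraic group. First, its algebra of polynomial invariants is finitely generated, by Hilbert's theorem. Second, if all homogeneous invariants of positive degree vanish at $x$, then $0\in\ol{Sx}$. This is the real Hilbert--Mumford criterion \cite{birkes}.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
(i) Write $V=N\oplus V_0$ with $V_0$ invariant, and let $P$ be the projection onto $V_0$ along $N$. The image of $G$ in $\mathrm{GL}(V_0)$ is bounded. Otherwise there are $x_n\to0$ in $V_0$ with $g_nx_n$ converging to a unit vector of $V_0$, and confluence puts this vector in $N$. So the closure $K_0$ of the image is a compact group.

Given $x$, choose $g_n$ with $g_n(x-Px)\to0$, and pass to a subsequence along which $g_n|_{V_0}$ converges. This shows that $\ol{Gx}$ contains a point of $K_0Px$, and hence all of $K_0Px$. Therefore the Haar integral
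\[
\kappa(\phi)(x)=\int_{K_0}\phi(kPx)\,dk
\]
defines a member of $\WC$. It is Lipschitz because $K_0$ is bounded. It preserves $C^r$ functions by differentiation under the integral.

(ii) The set $N$ is closed under scalar multiplication, so there are $a,b\in N$ with $v=a+b\notin N$. Let $S$ and $\mf z$ be as in \eqref{eq:reductive}. Choose homogeneous generators $p_i$, of degrees $d_i\ge1$, for the complex-valued $S$-invariant polynomials on $V$. The algebra $\mf z$ acts diagonalizably on the invariants of each degree. We may thus assume that $p_i(e^\zeta x)=e^{w_i(\zeta)}p_i(x)$ for $\zeta\in\mf z$, where $w_i:\mf z\to\mathbb C$ is linear.

The unit vectors $u$ with $|su|\ge1$ for all $s\in S$ form a compact set. The $p_i$ have no common zero on it, by the Hilbert--Mumford criterion. For any $x$, a point of least norm in $\ol{Sx}$ is zero or a multiple of such a $u$, and the $p_i$ take the same values there as at $x$. Hence
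\begin{equation}\label{eq:upper}
m(x)\le C\max_i|p_i(x)|^{1/d_i}
\end{equation}
for a constant $C$. Since $m(v)>0$, the set $I=\{i:p_i(v)\ne0\}$ is non-empty.

The convex hull of $\{\operatorname{Re}w_i:i\in I\}$ contains $0$. Otherwise some $\zeta\in\mf z$ has $\operatorname{Re}w_i(\zeta)<0$ for all $i\in I$, and \eqref{eq:upper} gives $m(v)=m(e^{t\zeta}v)\to0$ as $t\to\infty$. So there are a non-empty $J\subseteq I$ and numbers $\theta_i>0$ with
\[
\sum_{i\in J}\theta_i\operatorname{Re}w_i=0,\qquad\sum_{i\in J}\theta_id_i=1 .
\]
The function $f=\prod_{i\in J}|p_i|^{\theta_i}$ is continuous, $G_0$-invariant and homogeneous of degree one. Since $G_0$ has finite index in $G$, there are constants with
\[
f(x)\le C'\inf_{g\in G_0}|gx|\le C''m(x).
\]

For $i\in J$, the binary form $p_i(sa+tb)$ has degree $d_i$ and is non-zero at $s=t=1$. Let $t^{k_i}$ and $s^{l_i}$ be the highest powers of $t$ and $s$ that divide it. Then $k_i+l_i\le d_i$, so
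\[
\sum_{i\in J}\theta_ik_i+\sum_{i\in J}\theta_il_i\le1 .
\]
After exchanging $a$ and $b$ if necessary, $\beta=\sum_{i\in J}\theta_ik_i\le1/2$. The ratio $f(a+tb)/t^\beta$ has a positive limit as $t\downarrow0$. Hence there are $c,t_0>0$, with $c\sqrt{t_0}\le1$, such that
\begin{equation}\label{eq:lower}
m(a+tb)\ge c\sqrt t\qquad(0<t<t_0).
\end{equation}

If $\kappa\in\WC^{\cts}$, then $\kappa_a=\kappa_0=\delta_0$, because $0\in\ol{Ga}$. By \eqref{eq:lower}, $\kappa_{a+tb}$ is supported on vectors of norm at least $c\sqrt t$. Testing against $\min(1,|x|)$ gives $\|\kappa_{a+tb}-\kappa_a\|\ge c\sqrt t$.

Finally, suppose that $\kappa\in\WC$ and that $\psi=\kappa(\phi)$ is differentiable on $V$. Then $\psi$ is continuous and invariant, so $\psi(a)=\psi(0)=0$. Since $\psi\ge0$, its derivative at $a$ vanishes, and $\psi(a+tb)=o(t)$. But \eqref{eq:lower} gives $\psi(a+tb)\ge c^2t/(1+c^2t)$, a contradiction.
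\end{proof}

\end{document}
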